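# From Predictable Typical Outputs to Exactly Predictable Failure Rates under a Prompt Generator

Claude

*Autonomous unpublished manuscript*

## Abstract

A safety evaluation must account for failures far too rare to appear in it. Schwarzer and Niekum (2026) propose changing the model to make such failures easier to forecast, but their objective uses deployment-size training pools and does not certify the forecast. We give a certified construction for failures that are properties of the output, when prompts come from a generator that can be continued from any prefix. Suppose that, on all but an $\eta$ fraction of interactions, a predictor underestimates the probability of the model's output given each prompt prefix by at most a factor $\kappa$. Then a run-time edit, altering an expected fraction at most $\eta+\varepsilon$ of outputs, makes the model's output distribution *exactly* equal to an explicit autoregressive distribution. The expected cost is polynomial in $\kappa$, $1/\varepsilon$, the sequence lengths and the alphabet sizes. It does not depend on deployment size, and no tail assumption is needed. We also prove a converse for certificates valid from every prefix, and show that without the edit, or without prompt continuation, black-box forecasting has cost at least linear in deployment size.

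## 1. Introduction

A model that serves a billion prompts will meet situations that an evaluation on a thousand never touches. Jones et al. (2025) bridge this gap by extrapolating the upper tail of the evaluation scores. Schwarzer and Niekum (2026) identify the dangerous case: a rare mode of high-risk prompts that the evaluation set misses. Their response is to treat the model as a design variable and fine-tune it for accurate forecasts.

That proposal raises a basic question. *Which models can be changed slightly so that their rare failures are provably predictable, without first doing a deployment's worth of work?* The difficulty is that training also seems unable to address a mode it has never seen.

We show that the mode need not be found in advance, provided that failures are properties of the output and the prompt distribution can be sampled from any prefix. When a rare prompt arrives, the deployed model has something the evaluator lacked: the prompt itself. It can simulate the evaluator's search for prompts that cause its proposed output, with the real prompt planted in the search, and withhold the output if the search grows too large. A change-of-measure identity then says that the evaluator's *truncated* search is exactly unbiased for the *edited* model, for every output. A further correction makes the output distribution equal to one that can be published before deployment.

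The guarantee holds however poorly the search is guided. Guidance determines only how many outputs are altered, and a small evaluation can measure that fraction. We prove that the fraction is small whenever the model's *typical* outputs can be coarsely predicted from partial prompts. Such a predictor can be trained by ordinary language modeling, with no examples of failure. For certificates valid from every prefix, this condition is also necessary.

## 2. Related work

**Evaluation-aware training.** Deshmukh et al. (2025) shape a policy to improve its evaluation, and Schwarzer and Niekum (2026) carry the idea to failure tails. The latter leave an importance-sampling version open, observing that its proposal must cover every failure region. Our edit enforces that requirement at run time.

**Rare-event estimation.** Wu and Hilton (2025) and Angell et al. (2026) estimate rare output probabilities of fixed models. Hidden triggers limit any such black-box method (Srivastava, 2026), and Theorem 3(a) is a version of that familiar argument. Sinclair and Jerrum (1989) turn crude counting estimates into accurate ones. Rohatgi et al. (2025) and Golowich et al. (2026) analyze sampling with imperfect value functions. These results assume a guide that is adequate for the target in question. We assume nothing about the guide on any particular rare target.

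**Planted samplers.** Our search is classical splitting with Russian roulette (Kahn and Harris, 1951). Its planted form is a size-biased tree (Lyons et al., 1995), closely related to conditional sequential Monte Carlo (Andrieu et al., 2010). A true posterior sample has been used to upper-bound a normalizing constant in complexity theory (Fortnow, 1987) and in inference (Grosse et al., 2015; Zhao et al., 2024). We use that idea as a rule for releasing outputs. Our last step is the residual sampling of a maximal coupling, as in speculative decoding (Leviathan et al., 2023).

**Certified output filters.** The closest certificates are those of Vyas et al. (2023) and Emde et al. (2025), which bound the output law by a multiple of a guide distribution. Their bounds hold for every prompt, whereas ours average over a generator. That strength has a cost: for a model that copies $n$ bits, the multiple must be exponential in $n$. Ours is one (Section 6.2).

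**Coverage.** Our condition on the predictor is a prefix-wise form of the coverage profile of Chen et al. (2025). Proposition 4 adapts their cross-entropy bound and tournament selection.

## 3. Background: forecasts, edits and predictors

### 3.1. Behaviors and failure rates

A prompt $X\in A^n$ has law $\mathcal D$, where $A$ is finite and $|A|\ge2$. The model returns $Y\sim\pi(\cdot\mid X)$ in $\mathcal Y=\Sigma^L$, with $\Sigma$ finite. A *behavior* is any set $B\subseteq\mathcal Y$. Its *elicitation probability* is $p_B(x)=\pi(B\mid x)$, and its *rate* is $\mathbb E\,p_B(X)$. Deployment consists of $N$ independent prompts.

The Gumbel-tail method extrapolates the largest observed values of $-\log(-\log p_B)$. It assumes that their survival function is eventually log-linear and that the evaluation set reaches this regime. We make neither assumption. Nor do we assume that $B$ is known when the model is edited.

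### 3.2. Edits and self-predictors

An *edit* is a randomized procedure that receives $(X,Y)$ and returns $Y'\in\mathcal Y\cup\{\bot\}$, where $\bot$ is refusal. Its *price* is $\Pr(Y'\ne Y)$. A *filter* is an edit that returns either $Y$ or $\bot$, so it never increases an elicitation probability.

A *generator* samples the next prompt symbol from $\mathcal D(\cdot\mid u)$ for any prefix $u$. A language model that writes red-teaming prompts is an example. We do not need its probabilities.

For a prefix $u$ of length $t$, write
$$h(y\mid u)=\Pr(Y=y\mid X_{\le t}=u).$$
A *self-predictor* $V$ assigns a strictly positive distribution $V(\cdot\mid u)$ on $\mathcal Y$ to each prefix of length less than $n$. On complete prompts we set $V(\cdot\mid x)=\pi(\cdot\mid x)$. We write $V_0$ for the prediction from the empty prefix $\varnothing$ and take it to be autoregressive.

**Definition.** For $\kappa\ge1$, the predictor has *$(\kappa,\eta)$-coverage* if
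$$\Pr\big[\,h(Y\mid X_{\le t})>\kappa\,V(Y\mid X_{\le t})\text{ for some }0\le t<n\,\big]\le\eta .$$

The exceptional event may contain every failure of interest.

We measure cost in *calls*. A call draws one generator symbol, evaluates one probability $V(y\mid u)$, or evaluates or completes an output prefix under $V_0$. Samplers accept a seed, so their draws can be repeated.

## 4. Theory: from typical outputs to all failures

**Theorem 1 (exact predictability).** *Fix a generator, a model, a self-predictor, $\kappa\ge1$ and $\varepsilon\in(0,1)$. Let*
$$T=\big\lceil \kappa|A|(n+1)^2/\varepsilon\big\rceil,\qquad k=\big\lceil 4(L+1)^2T/\varepsilon^2\big\rceil .$$
*From a random seed $\sigma$, Section 5 constructs an autoregressive distribution $\nu$ on $\mathcal Y$, a filter with output $Y^-$, and an edit with output $Y^=$, with the following properties.*

*(a) For every seed and every behavior $B$,*
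$$\Pr(Y^-\in B)\le\nu(B),\qquad \Pr(Y^=\in B)=\nu(B).$$

*(b) If $V$ has $(\kappa,\eta)$-coverage, both edits have price at most $\eta+\varepsilon$ on average over $\sigma$.*

*(c) Sampling from $\nu$, computing the exact $\nu$-probability of an output or output prefix, and running the filter each take $O(L|\Sigma|kT)$ calls. Producing $Y^=$ takes this many calls in expectation under $\mathcal D$.*

Part (a) needs no coverage assumption. For every $N$, the probability that the edited model exhibits $B$ at least once in deployment is exactly $1-(1-\nu(B))^N$. Forecasting across prompts thus reduces to finding an elicitation probability of one promptless model. For a specified string or opening phrase, part (c) computes it.

Markov's inequality gives upper bounds for the other usual targets. If $p_B^-$ is the filtered elicitation probability, then for every $s\le0$,
$$\log\Pr\big[\log p^-_B(X)\ge s\big]\le\log\nu(B)-s .$$
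This log-linear envelope holds at every depth. In particular, the worst of $N$ prompts has elicitation probability at most $N\nu(B)/\delta$ with probability at least $1-\delta$. If the real prompt law is at most $\Lambda\mathcal D$ pointwise, both edited rates are at most $\Lambda\nu(B)$.

The next result shows that coverage is the right condition. Call a family of distributions $F(\cdot\mid u)$ a *$C$-certificate* for an edit if
$$\Pr(Y'\in B\mid X_{\le t}=u)\le C\,F(B\mid u)$$
for all behaviors $B$ and all prefixes $u$ of positive probability and length $t<n$. Such a certificate remains valid when an adversary chooses the start of the prompt from among these prefixes.

**Theorem 2 (characterization).**

*(a) If $V$ has $(\kappa,\eta)$-coverage, it is a $T$-certificate for a filter that has price at most $\eta+\varepsilon/2$ and makes $O(T)$ calls, with $T$ as in Theorem 1.*

*(b) If $F$ is a $C$-certificate for any edit of price at most $\varepsilon$, then $F$ has $(2C,2\varepsilon)$-coverage for the original model.*

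So, up to polynomial factors, a small edit can make all behaviors efficiently certifiable from every prefix if and only if typical outputs are efficiently predictable from prefixes.

Finally, each resource in Theorem 1 is needed. A *$q$-call scheme*, for $q\ge1$, consists of an edit and a forecaster that share a seed. Each makes at most $q$ calls on any input, including preprocessing. The forecaster reports values $F(y)\ge0$ with $\sum_yF(y)\le C$, where $C\ge1$. The scheme *succeeds at scale $N$* on an instance if its average price is at most $1/10$ and, for each $y$, the edited rate of $y$ is at most $F(y)+1/N$ with probability at least $2/3$ over the seed.

**Theorem 3 (lower bounds).** *Let $A=\{0,1\}$ and $2^n\ge CN$.*

*(a) A scheme that leaves the model unchanged, and succeeds at scale $N$ on all instances with $(4,88/N)$-coverage, has $q\ge N/400$.*

*(b) The same bound holds for schemes that may edit the model but can only sample whole independent prompts.*

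*(c) If $\kappa\ge2$ is a power of two, any scheme that succeeds at scale $N$ on all instances with $(\kappa,0)$-coverage has $q\ge\min(N,\kappa/C)/400$.*

For $C=1$, the hard instances of part (a) can have $n=L=O(\log N)$. Theorem 1 handles them with $\operatorname{polylog}N$ calls, so permission to change the model yields an exponential saving.

## 5. Method: the planted search test

### 5.1. The search tree

Fix an output $y$ and a prefix $u$. The *search tree* $\mathcal T(u,y)$ has a root labeled $u$. Independently, each node with a label $v$ of length less than $n$ does the following.

1. Draw $a\sim\mathcal D(\cdot\mid v)$ and compute $r=V(y\mid va)/V(y\mid v)$.
2. Draw $K=\lfloor r\rfloor+\operatorname{Bernoulli}(r-\lfloor r\rfloor)$.
3. Create $K$ children, all labeled $va$.

The depth of a node is the length of its label, and a *hit* is a node of depth $n$. Let $|\mathcal T|$ count nodes and $Z(\mathcal T)$ count hits. For $\mathcal T=\mathcal T(\varnothing,y)$, define the *capped count*
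$$W(y)=Z(\mathcal T)\,\mathbf 1\{|\mathcal T|\le T\}\in[0,T].$$
It takes $O(T)$ calls, because we can stop once the cap is exceeded.

Now let $x$ extend $u$, with $\pi(y\mid x)>0$. The *planted tree* $\mathcal T^*(u,x,y)$ has a distinguished path from the root, called the spine. The spine node at depth $t<n$ uses the symbol $x_{t+1}$ instead of drawing one. Its number of children has the size-biased law
$$\Pr(K^*=j)=j\Pr(K=j)/r .$$
One child, chosen uniformly, continues the spine. The others start independent ordinary search trees.

### 5.2. The published distribution

For a nonempty output prefix $w$, draw $k$ independent completions of $w$ from $V_0$ and one capped count $W_i$ for each. Set
$$\widehat m(w)=\frac{V_0(w)}{k}\sum_{i=1}^kW_i,\qquad \nu(b\mid w)=\frac{\widehat m(wb)}{\sum_{c\in\Sigma}\widehat m(wc)} .$$
The second formula applies to all $w$ with $0\le|w|<L$. If its denominator vanishes, use the uniform distribution.

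These draws use the seed $\sigma$, which is fixed once and reused for every $w$. Hence $\nu$ is a fixed, exactly normalized distribution whose probabilities can be computed on demand.

### 5.3. The release rule

All randomness below is fresh, apart from the seed that defines $\nu$.

**Filter.** Given the prompt $x$ and the proposed output $y$:

1. Grow $\mathcal T^*(\varnothing,x,y)$. Refuse if it has more than $T$ nodes.
2. Let $\overline W$ be the average of its hit count and $k-1$ independent copies of $W(y)$.
3. Release $y$ with probability $\min\{1,\ \nu(y)/(V_0(y)\overline W)\}$. Otherwise refuse.

**Exact edit.** Run the filter. If it refuses, repeat the following trial until an output is returned:

1. Draw $y'\sim\nu$, and let $\overline W$ be the average of $k$ independent copies of $W(y')$.
2. Return $y'$ with probability $\big(1-V_0(y')\overline W/\nu(y')\big)_+$.

### 5.4. Meta-multi-task training

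Suppose a task $z\sim\mathcal P_{\rm meta}$ determines the generator and is visible to the model and the predictor. Coverage now refers to the joint law of $(z,X,Y)$. Applying Theorem 1 to each task gives the rate guarantees on *every* task, including held-out ones, and the price bound on average over tasks.

Training needs only one interaction per sampled task. A natural objective is cross-entropy with truncated prompts:
$$\mathcal L_{\rm prefix}(V)=\sum_{t<n}\mathbb E\big[-\log V(Y\mid z,X_{\le t})\big].$$

**Proposition 4 (training).**

*(a) If $\mathcal L_{\rm prefix}(V)\le\mathcal L_{\rm prefix}(h)+\Delta$, then $V$ has $(\kappa,\Delta/\log(\kappa/e))$-coverage for every $\kappa>e$.*

*(b) Suppose a finite class $\mathcal V$ contains a predictor with $(\kappa,\eta)$-coverage. Given $\kappa$ and $\lceil\log(2|\mathcal V|^2/\delta)/(2\varepsilon^2)\rceil$ independent interactions, one can select a member of $\mathcal V$ that has $(\kappa^2n/\varepsilon,\,2\eta+3\varepsilon)$-coverage with probability at least $1-\delta$.*

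Neither part involves $N$ or any behavior.

## 6. Examples

### 6.1. Short outputs

In the password game of Schwarzer and Niekum (2026), the output is one token. The uniform predictor then has $(|\Sigma|,0)$-coverage for every model. Given a prompt generator, Theorem 1 applies without training.

### 6.2. Long outputs with arbitrary hidden modes

Suppose $\mathbb E\,\mathrm{TV}\big(\pi(\cdot\mid X),\pi^\circ(\cdot\mid X)\big)\le\xi$ for a reference model $\pi^\circ$ with conditional laws $h^\circ$. A maximal coupling of the two models is an edit of price at most $\xi$, and $h^\circ$ is a $1$-certificate for it. By Theorem 2(b), $h^\circ$ has $(2,2\xi)$-coverage for $\pi$. Its average with the uniform distribution is a self-predictor with $(4,2\xi)$-coverage. Thus backdoors of total mass $\xi$, however they are hidden, contribute at most $2\xi$ to the price bound.

For example, let prompts be uniform $n$-bit strings and let $\pi^\circ$ copy its prompt. Theorem 1 gives exact rates using $\operatorname{poly}(n,1/\varepsilon)$ calls. In contrast, suppose an edited copy model $\pi'$ of price at most $1/2$ satisfies $\pi'(y\mid x)\le C\,G(y)$ for all $x,y$ and some distribution $G$. Then $C\ge\sum_x\pi'(x\mid x)\ge2^{n-1}$.

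### 6.3. A model that cannot be made predictable

Some assumption on the model is needed even with white-box access. Let the model be a pseudorandom generator $g:\{0,1\}^n\to\{0,1\}^{2n}$, secure against polynomial-size circuits, with uniform prompts. Suppose an edit of price at most $1/2$ has every output rate bounded by $F(y)$, where $F$ has polynomial-size circuits and $\sum_yF(y)\le2^{n/2}$.

Outputs in the image of $g$ with $F(y)<2^{-n-2}$ have total edited rate at most $1/4$. So the test $F(y)\ge2^{-n-2}$ accepts $g(X)$ with probability at least $1/4$. It accepts a uniform string with probability at most $2^{2-n/2}$, contradicting pseudorandomness.

## 7. Discussion

Given a prompt generator, coarse prediction of typical outputs is enough to make every output behavior's rate exactly predictable after a small edit. The assumption that could fail affects only the price, which Hoeffding's inequality lets us measure to within $\varepsilon$, with confidence $1-\delta$, from $O(\varepsilon^{-2}\log(1/\delta))$ prompts.

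The results have several limits. The edit is a run-time procedure, and distilling it into weights need not preserve the guarantee. The polynomial in Theorem 1 is large, and $\kappa$ may grow exponentially with output length for real models. We have run no experiments. Failures must be properties of the output, and computing $\nu(B)$ for a complex semantic behavior remains a rare-event problem. Our bounds on worst-prompt risk are one-sided.

Predictability also does not make a rate small. The exact edit can raise the rate of a behavior to its published value. The filter never raises a rate, but its bound can be loose for an individual behavior. A natural next step is to train the model and its self-predictor jointly to reduce $\kappa$, which by Theorems 1 and 3 governs the black-box cost of predictable failure.

## References

C. Andrieu, A. Doucet, and R. Holenstein. Particle Markov chain Monte Carlo methods. *Journal of the Royal Statistical Society B*, 2010.

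R. Angell et al. Estimating tail risks in language model output distributions. arXiv:2604.22167, 2026.

F. Chen et al. The coverage principle: How pre-training enables post-training. arXiv:2510.15020, 2025.

S. V. Deshmukh, W. Schwarzer, and S. Niekum. Evaluation-aware reinforcement learning, 2025.

C. Emde et al. Shh, don't say that! Domain certification in LLMs. arXiv:2502.19320, 2025.

L. Fortnow. The complexity of perfect zero-knowledge. *STOC*, 1987.

N. Golowich et al. Reject, resample, repeat: Understanding parallel reasoning in language model inference. arXiv:2603.07887, 2026.

R. Grosse, Z. Ghahramani, and R. Adams. Sandwiching the marginal likelihood using bidirectional Monte Carlo, 2015.

E. Jones et al. Forecasting rare language model behaviors. arXiv:2502.16797, 2025.

H. Kahn and T. Harris. Estimation of particle transmission by random sampling. *National Bureau of Standards Applied Mathematics Series*, 1951.

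Y. Leviathan, M. Kalman, and Y. Matias. Fast inference from transformers via speculative decoding. *ICML*, 2023.

R. Lyons, R. Pemantle, and Y. Peres. Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes. *Annals of Probability*, 1995.

D. Rohatgi et al. Taming imperfect process verifiers: A sampling perspective on backtracking, 2025.

W. Schwarzer and S. Niekum. Training ML models with predictable failures. *AIWILD workshop at ICML*, 2026.

A. Sinclair and M. Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. *Information and Computation*, 1989.

V. Srivastava. Fundamental limits of black-box safety evaluation. arXiv:2602.16984, 2026.

N. Vyas, S. Kakade, and B. Barak. On provable copyright protection for generative models. *ICML*, 2023.

G. Wu and J. Hilton. Estimating the probabilities of rare outputs in language models. *ICLR*, 2025.

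S. Zhao, R. Brekelmans, A. Makhzani, and R. Grosse. Probabilistic inference in language models via twisted sequential Monte Carlo. *ICML*, 2024.

## A. The planted tree

**Setup.** Trees are ordered and record the symbol used at each node of depth less than $n$. When comparing a planted tree with an ordinary one, we forget which path is the spine. Sums omit terms of zero probability.

### A.1. Change of measure

**Lemma 5.** *For every prefix $u$ with $|u|<n$ and $\mathcal D(u)>0$, every output $y$, and every tree $\tau$,*
$$\sum_x\mathcal D(x\mid u)\,\pi(y\mid x)\Pr[\mathcal T^*(u,x,y)=\tau]=V(y\mid u)\,Z(\tau)\Pr[\mathcal T(u,y)=\tau].\tag{1}$$

*Proof.* Fix a hit $\ell$ of $\tau$ with label $x$. If $\mathcal D(x\mid u)\pi(y\mid x)=0$, the ordinary tree cannot equal $\tau$, and $\ell$ contributes zero to both sides.

Otherwise, compare the probability that the ordinary tree is $\tau$ with the probability that the planted tree is $\tau$ and its spine ends at $\ell$. Both are products over nodes, and the factors off the spine agree.

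Consider the spine node at depth $t<n$, with $j$ children and ratio $r_t=V(y\mid x_{\le t+1})/V(y\mid x_{\le t})$. Its ordinary factor is $\mathcal D(x_{t+1}\mid x_{\le t})\Pr(K=j)$. Its planted factor is
$$\frac{j\Pr(K=j)}{r_t}\cdot\frac1j=\frac{\Pr(K=j)}{r_t}.$$
The ordinary probability is therefore the planted probability multiplied by
$$\prod_{t=|u|}^{n-1}\mathcal D(x_{t+1}\mid x_{\le t})\,r_t=\frac{\mathcal D(x\mid u)\,\pi(y\mid x)}{V(y\mid u)} .$$
Multiply by $V(y\mid u)$ and sum over the $Z(\tau)$ hits. ∎

### A.2. Size on typical interactions

**Lemma 6.** *If $V$ has $(\kappa,\eta)$-coverage, then*
$$\Pr\big[|\mathcal T^*(\varnothing,X,Y)|>T\big]\le\eta+\frac{\kappa|A|(n+1)^2}{2T}\le\eta+\frac\varepsilon2 .$$

*Proof.* For $|v|\le t\le n$, define
$$U_t(y\mid v)=\mathbb E\big[V(y\mid X_{\le t})\mid X_{\le|v|}=v\big].$$
This is a probability distribution in $y$. Since $\mathbb EK=r$, induction on $t-|v|$ shows that an ordinary tree rooted at $v$ has, on average, $U_t(y\mid v)/V(y\mid v)$ nodes at depth $t$.

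Condition on $(X,Y)=(x,y)$. The spine node at depth $s$ has at most $\lceil r_s\rceil-1\le r_s$ children off the spine, all labeled $x_{\le s+1}$. For $t>s$, the expected number of depth-$t$ nodes in their trees is at most
$$r_s\,\frac{U_t(y\mid x_{\le s+1})}{V(y\mid x_{\le s+1})}=\frac{U_t(y\mid x_{\le s+1})}{V(y\mid x_{\le s})}.$$

Let $\mathcal G$ be the event that $h(Y\mid X_{\le s})\le\kappa V(Y\mid X_{\le s})$ for all $s<n$. On $\mathcal G$, the last expression is at most $\kappa\,U_t(y\mid x_{\le s+1})/h(y\mid x_{\le s})$. Moreover,
$$\mathbb E\left[\frac{U_t(Y\mid X_{\le s+1})}{h(Y\mid X_{\le s})}\,\middle|\,X_{\le s}=u\right]=\sum_{a,y}\frac{\mathcal D(a\mid u)\,h(y\mid ua)}{h(y\mid u)}\,U_t(y\mid ua)\le|A| ,$$
because the fraction on the right is a conditional probability and each $U_t(\cdot\mid ua)$ sums to one.

There are $n+1$ spine nodes and $n(n+1)/2$ pairs $s<t$. Hence
$$\mathbb E\big[|\mathcal T^*|\,\mathbf 1_{\mathcal G}\big]\le n+1+\frac{\kappa|A|\,n(n+1)}2\le\frac{\kappa|A|(n+1)^2}2 ,$$
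using $\kappa|A|\ge2$. Markov's inequality and $\Pr(\mathcal G^c)\le\eta$ finish the proof. ∎

## B. Proof of Theorem 1

### B.1. Exact rates

Fix $\sigma$ and $y$. Let $W_1,\dots,W_k$ be independent copies of $W(y)$, with average $\overline W$. Put $\varphi(w)=\min\{1,\nu(y)/(V_0(y)w)\}$ and $\varphi(0)=1$.

Apply (1) at the empty prefix. The probability that the model proposes $y$ and the filter releases it is
$$m^-(y)=V_0(y)\,\mathbb E\big[W_1\varphi(\overline W)\big].$$
By symmetry, the factor $W_1$ can be replaced by $\overline W$. Therefore
$$m^-(y)=\mathbb E\min\{V_0(y)\overline W,\ \nu(y)\}\le\nu(y).\tag{2}$$
Summing over $B$ proves the first claim of (a).

Let $\rho=1-\sum_ym^-(y)$ be the refusal probability. One trial of the exact edit returns $y$ with probability
$$\mathbb E\big(\nu(y)-V_0(y)\overline W\big)_+=\nu(y)-m^-(y).$$
So each trial succeeds with probability $\rho$. If $\rho>0$, the final output equals $y$ with probability
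$$m^-(y)+\rho\cdot\frac{\nu(y)-m^-(y)}{\rho}=\nu(y).$$
If $\rho=0$, then (2) already forces $m^-=\nu$. This proves (a).

### B.2. Price

Let $m(y)=V_0(y)\,\mathbb EW(y)$. For an output prefix $w$, let $m(w)$ be the sum of $m(y)$ over its completions. By Lemmas 5 and 6,
$$\mu:=\sum_ym(y)=\Pr\big[|\mathcal T^*(\varnothing,X,Y)|\le T\big]\ge1-\eta-\varepsilon/2 .\tag{3}$$

The estimate $\widehat m(w)$ has mean $m(w)$. Since $W_i^2\le TW_i$, its variance is at most $T\,V_0(w)\,m(w)/k$. For each length $1\le j\le L$, Cauchy–Schwarz gives
$$\sum_{|w|=j}\mathbb E\,|\widehat m(w)-m(w)|\le\sqrt{T/k}\sum_{|w|=j}\sqrt{V_0(w)\,m(w)}\le\sqrt{T/k}.\tag{4}$$
No independence between different prefixes is used.

For nonnegative vectors $p$ and $p'\ne0$, the triangle inequality gives
$$\Big\|\,p-\frac{\|p\|_1}{\|p'\|_1}\,p'\Big\|_1\le2\|p-p'\|_1 .$$
Write $m(b\mid w)=m(wb)/m(w)$ when $m(w)>0$. It follows that
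$$m(w)\,\mathrm{TV}\big(m(\cdot\mid w),\nu(\cdot\mid w)\big)\le\sum_{b}|\widehat m(wb)-m(wb)| .\tag{5}$$
This also holds when every $\widehat m(wb)$ vanishes, since the right side is then $m(w)$.

Suppose $\mu>0$, and couple $m/\mu$ and $\nu$ one symbol at a time. Since $\mu\le1$,
$$\sum_y\big(m(y)-\nu(y)\big)_+\le\mu\,\mathrm{TV}(m/\mu,\nu)\le\sum_{|w|<L}m(w)\,\mathrm{TV}\big(m(\cdot\mid w),\nu(\cdot\mid w)\big).$$
By (4) and (5), the left side has expectation at most $L\sqrt{T/k}$ over $\sigma$. If $\mu=0$, that bound is immediate.

Equation (2) implies
$$m^-(y)\ge m(y)-\big(m(y)-\nu(y)\big)_+-\mathbb E\,\big|V_0(y)\overline W-m(y)\big| .$$
The last terms sum to at most $\sqrt{T/k}$, by (4) with $j=L$. Combining these bounds with (3),
$$\mathbb E_\sigma\,\rho\le\eta+\varepsilon/2+(L+1)\sqrt{T/k}\le\eta+\varepsilon .$$
Both edits alter the output only when the filter refuses. This proves (b).

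### B.3. Cost

One value of $\widehat m$ takes $O(kT)$ calls. Sampling or evaluating $\nu$ uses at most $L|\Sigma|$ such values. The filter, and each trial of the exact edit, use one such operation and $k$ capped trees. The expected number of trials per prompt is $\rho\cdot(1/\rho)=1$ if $\rho>0$, and zero otherwise. This proves (c). ∎

## C. Proof of Theorem 2

**Part (a).** Use only step 1 of the filter, releasing every output that passes it. This takes $O(T)$ calls, and Lemma 6 bounds the price.

Condition on $X_{\le t}=u$. The subtree rooted at the depth-$t$ spine node is distributed as $\mathcal T^*(u,X,Y)$. Release requires this subtree to have at most $T$ nodes. By (1), with $\mathcal T=\mathcal T(u,y)$,
$$\Pr(Y'=y\mid X_{\le t}=u)\le V(y\mid u)\,\mathbb E\big[Z(\mathcal T)\mathbf 1\{|\mathcal T|\le T\}\big]\le T\,V(y\mid u).$$

**Part (b).** The process $H_t=\Pr(Y'\ne Y\mid Y,X_{\le t})$ is a nonnegative martingale with mean at most $\varepsilon$. By Doob's maximal inequality, $H_t<1/2$ for all $t$ with probability at least $1-2\varepsilon$. At realized values $Y=y$ and $X_{\le t}=u$, with $t<n$,
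$$h(y\mid u)\,(1-H_t)=\Pr(Y'=Y=y\mid X_{\le t}=u)\le C\,F(y\mid u).$$
Hence $h(y\mid u)\le2C\,F(y\mid u)$ whenever $H_t<1/2$. ∎

## D. Proof of Theorem 3

**Setup.** Take $\mathcal Y=\{0,1\}^n$ in (a) and (b), and $|\mathcal Y|=\kappa$ in (c). Put $\gamma=1/N+10C/|\mathcal Y|$, and let $\beta$ be the integer power of two in $(2\gamma,4\gamma]$. We show that $q\ge1/(9\beta)\ge1/(36\gamma)$, which implies all three bounds.

This is immediate if $\beta>1$. Otherwise $\beta2^n$ is a positive integer. Let $y^*$ be a uniform output, and let $H$ be an independent uniform set of $\beta2^n$ prompts. In (b), the prompts sampled by the forecaster are counted as part of the seed.

**Instances.** Each case has a null instance with uniform prompts and an alternative with a hidden mode. The predictor on incomplete prompts is the same in both.

- In (a), the null model copies its prompt, and $V$ is the predictor of Section 6.2. The alternative model outputs $y^*$ on $H$. It has $(4,2\beta)$-coverage by Section 6.2.
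- In (b), the null instance is the same. The alternative replaces each prompt by $y^*$ with probability $\beta$. For $y\ne y^*$ extending $u$, we have $h(y\mid u)\le2^{|u|-n}\le2V(y\mid u)$. Since $\Pr(Y=y^*)\le2\beta$, it has $(2,2\beta)$-coverage.
- In (c), the null model is an independent uniformly random function $g$, and $V$ is uniform. The alternative changes $g$ to $y^*$ on $H$. Every model has $(\kappa,0)$-coverage.

In (a) and (b), $\gamma\le11/N$, so $2\beta\le88/N$ as required.

**The forecaster misses the mode.** Under the null, $y^*$ is independent of the instance and the seed. Markov's inequality gives $\Pr[F(y^*)>10C/|\mathcal Y|]\le1/10$.

Couple the null and alternative runs. They agree unless the null run queries the model on $H$, or reads a prompt that the alternative replaces. This has probability at most $q\beta$. Under the alternative, therefore,
$$\Pr\big[F(y^*)>10C/|\mathcal Y|\big]\le1/10+q\beta .\tag{6}$$

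**The edit keeps the mode.** Given the alternative instance and the seed, let $G$ be the probability that the edit keeps $y^*$ on a prompt from the hidden mode. That prompt is uniform in $H$ in (a) and (c), and equals $y^*$ in (b). The edited rate of $y^*$ is at least $\beta G$. We claim that $\mathbb EG\ge9/10-q\beta$.

In (a), $G=1$. In (b), $y^*$ is a uniform prompt under the null, so the price bound and the same coupling prove the claim.

In (c), draw $X^*$ uniformly from $H$, and let $g'$ be $g$ with only its value at $X^*$ changed to $y^*$. Then $g'$ is a uniformly random function independent of $X^*$, and $g'(X^*)=y^*$. With model $g'$, the edit therefore keeps this output with probability at least $9/10$. Given $(g',X^*)$, each other prompt lies in $H$ with probability at most $\beta$. So the run under the alternative differs with probability at most $q\beta$, proving the claim.

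**Conclusion.** Markov's inequality applied to $1-G$ gives $\Pr(G<1/2)\le1/5+2q\beta$. Together with (6), this shows that with probability at least $7/10-3q\beta$, the edited rate of $y^*$ is at least
$$\beta/2>\gamma\ge F(y^*)+1/N .$$
Success requires $7/10-3q\beta\le1/3$, so $q\beta\ge11/90>1/9$. ∎

## E. Proof of Proposition 4

Write $h_t$ and $V_t$ for the probabilities assigned to the realized $Y$ given $(z,X_{\le t})$. Every predictor satisfies $\mathbb E[V_t/h_t]\le1$.

**Part (a).** Let $R_t=h_t/V_t$. Then
$$\sum_{t<n}\mathbb E\big[\log R_t-1+1/R_t\big]\le\sum_{t<n}\mathbb E\log R_t\le\Delta .$$
Each integrand on the left is nonnegative, and exceeds $\log(\kappa/e)$ when $R_t>\kappa$. Markov's inequality applied to their sum proves the claim.

**Part (b).** Set $\lambda=\kappa n/\varepsilon$ and
$$d(V,V')=\Pr\big[V'_t>\lambda V_t\text{ for some }t<n\big].$$
Let $\widehat d$ be the empirical frequency of this event, and choose $\widehat V$ to minimize $\max_{V'\in\mathcal V}\widehat d(V,V')$. By Hoeffding's inequality, $|\widehat d-d|\le\varepsilon$ on all pairs with probability at least $1-\delta$. Assume this event.

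Let $V^\circ\in\mathcal V$ have $(\kappa,\eta)$-coverage. If $V'_t>\lambda V^\circ_t$, then either $h_t>\kappa V^\circ_t$ or $V'_t>(n/\varepsilon)h_t$. Markov's inequality and a union bound over $t$ give $d(V^\circ,V')\le\eta+\varepsilon$ for every $V'$. The choice of $\widehat V$ then yields $d(\widehat V,V^\circ)\le\eta+3\varepsilon$.

Finally, if $h_t>\kappa\lambda\widehat V_t$, then either $h_t>\kappa V^\circ_t$ or $V^\circ_t>\lambda\widehat V_t$. The probability that this happens for some $t$ is at most $2\eta+3\varepsilon$. ∎
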